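\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{system}[theorem]{System}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\title{A sharp inequality between the stabilizability radius and the lower and joint spectral radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stabilizability radius $\tilde\rho$, the lower spectral radius $\check\rho$ and the joint spectral radius $\hat\rho$ of a set of $m\ge2$ real matrices, which may be singular. When $\check\rho>0$, we prove
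\[
\ln(\check\rho/\tilde\rho)\,\ln(\hat\rho/\tilde\rho)\le \ln m\,\ln(\hat\rho/\check\rho).
\]
For every such set this strictly improves the bound $\tilde\rho\ge\check\rho/m$ of Dettmann and Zhang. The inequality is optimal when the dimension is unrestricted: any three increasing positive numbers that satisfy it strictly are the radii of a set of $m$ matrices. Further bounds are given in terms of the rank of a product and the growth of areas. We also show that the constant $1/m$ is best possible for each $m\ge2$, already for invertible $2\times2$ matrices.
\end{abstract}

\section{Introduction}

A switched system may be stabilizable from every initial state although no single switching law works for all states. This was observed by Stanford \cite{S} and studied further in \cite{SU}; see \cite{SG} for the general theory. We consider the discrete-time system
\begin{equation}
x(t+1)=M_{\sigma(t)}x(t),\qquad x(0)=x_0,
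\end{equation}
where $\M=\{M_1,\dots,M_m\}\subseteq\R^{n\times n}$ is finite and $m,n\ge2$. Write $\M^t$ for the set of products of length $t$. The joint spectral radius and the lower spectral radius (see \cite{J}) are
\begin{equation}
\hat\rho=\lim_{t\to\infty}\max_{A\in\M^t}\|A\|^{1/t},\qquad
\check\rho=\lim_{t\to\infty}\min_{A\in\M^t}\|A\|^{1/t},
\end{equation}
and the stabilizability radius of Jungers and Mason \cite{JM} is
\begin{equation}
\tilde\rho=\sup_{x_0\in\R^n}\inf\{\lambda>0 \mid \exists\,\sigma(\cdot),\,c>0 \text{ with } \|x(t)\|\le c\lambda^t\|x_0\| \text{ for all } t\ge0\}.
\end{equation}
Thus $\hat\rho$ is the worst growth rate, $\check\rho$ is the best rate when the switching law cannot depend on $x_0$, and $\tilde\rho$ is the best rate that can be guaranteed when it can. We have $\tilde\rho\le\check\rho\le\hat\rho$.

Ref.~\cite{JM} bounds $\tilde\rho$ from below by the least singular value of the matrices. Dettmann, Jungers and Mason \cite{DJM} proved $\tilde\rho\ge(\sum_i|\det M_i|^{-1})^{-1/n}$, together with a refinement that combines these two bounds. These results give no information if one matrix is singular. The closest work to ours is that of Dettmann and Zhang \cite[Theorem 2.6]{DZ}, who proved for every finite set that
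\begin{equation}\label{eq:DZ}
\tilde\rho\ge\check\rho/m .
\end{equation}
They also showed that $\tilde\rho=\check\rho$ if $\M$ contains a matrix of rank one. They asked for a more precise lower bound and for further cases of equality. The following is their Example 1.2.

\begin{example}\label{ex}
Let $\M=\{M_1,M_2\}$ with
\[
M_1=\begin{pmatrix}\frac12&0&0\\0&2&0\\0&0&0\end{pmatrix},\qquad
M_2=\begin{pmatrix}\cos\frac\pi6&-\sin\frac\pi6&0\\ \sin\frac\pi6&\cos\frac\pi6&0\\0&0&1\end{pmatrix}.
\]
Here $\check\rho=1$ and $\hat\rho=2$, and \eqref{eq:DZ} gives $\tilde\rho\ge1/2$.
\end{example}

We address two questions.
\begin{itemize}
\item What is the best lower bound for $\tilde\rho$ in terms of $m$ and the other two radii?
\item Can the constant in \eqref{eq:DZ} be improved, perhaps in low dimension or for invertible matrices?
\end{itemize}
Our main result, Theorem \ref{thm:main}, states that if $\check\rho>0$ then
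\begin{equation}\label{eq:explicit}
\tilde\rho\ge\frac{\check\rho}{m^{\gamma}},\qquad\text{where}\quad
\gamma=\frac{2\sqrt\Delta}{\sqrt\Delta+\sqrt{\Delta+4\ln m}}<1,\quad \Delta=\ln\frac{\hat\rho}{\check\rho}.
\end{equation}
This answers the first question. By Theorem \ref{thm:converse}, for given $m$ and $0<\check\rho<\hat\rho$, every number strictly between $\check\rho/m^\gamma$ and $\check\rho$ occurs as $\tilde\rho$ in some dimension. By Theorem \ref{thm:plane}, the answer to the second question is negative for all $m,n\ge2$. Hence no bound involving only $\check\rho$, $m$ and $n$ can improve \eqref{eq:DZ}. The bounds of \cite{DJM} use other data, and can be better than \eqref{eq:explicit} for particular invertible sets.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $s_1(A)\le\dots\le s_n(A)$ are the singular values of $A$, and $0\in\mathbb N$. The letter $C$ denotes a constant that may change from line to line. We often use the fact, obtained by taking powers, that the spectral radius of any $A\in\M^t$ is at least $\check\rho^{\,t}$. In particular $\|A\|\ge\check\rho^{\,t}$.

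Section 2 proves the main inequality. Section 3 gives bounds involving ranks and areas, and conditions for $\tilde\rho=\check\rho$. Section 4 constructs systems with prescribed radii, and Section 5 determines the best constant in \eqref{eq:DZ}.

\section{A lower bound from the other two radii}

The proof builds a product of small norm in two stages. A volume argument first gives a product $A$ whose expansion, taken over all directions together, is small. We then stabilize the images of the singular vectors of $A$ one at a time, giving each a time proportional to the logarithm of its expansion. Shrinking a product by evening out its singular values is also the mechanism in Bochi and Morris \cite{BM}, where it is achieved by perturbing the matrices.

The first lemma is known \cite{JM}, and we include its short proof.

\begin{lemma}\label{lem:uniform}
Let $\lambda>\tilde\rho$. There is $c\ge1$ such that, for all $x\in\R^n$ and $t\in\mathbb N$, some $A\in\M^t$ satisfies $\|Ax\|\le c\lambda^t\|x\|$.
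\end{lemma}
\begin{proof}
For each unit vector $x$ there are $s\ge1$ and $B\in\M^s$ with $\|Bx\|<\lambda^s$. This is an open condition on $x$, so by compactness we can always take $s\le s_0$ for a fixed $s_0$. Apply such products successively until fewer than $s_0$ of the $t$ steps remain, and choose the remaining factors arbitrarily.
\end{proof}

The next lemma is the covering argument of \cite{DJM,DZ}. Those papers estimate the covering sets by the determinant and by the largest singular value, respectively. We keep all the singular values.

\begin{lemma}\label{lem:volume}
Let $\lambda>\tilde\rho$. There is $C$ such that, for every $T\in\mathbb N$, some $A\in\M^T$ satisfies
\begin{equation}\label{eq:volume}
\prod_{i=1}^n\max\{1,\,s_i(A)/\lambda^T\}\le Cm^T .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:uniform}, the sets $\{x\mid\|x\|\le1,\ \|Ax\|\le c\lambda^T\}$ with $A\in\M^T$ cover the unit ball. One of them therefore has at least the fraction $m^{-T}$ of its volume. In an orthonormal basis of right singular vectors of the corresponding $A$, this set lies in the box $|x_i|\le c/\max\{1,s_i(A)/\lambda^T\}$, $1\le i\le n$. Comparing volumes gives \eqref{eq:volume}.
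\end{proof}

\begin{lemma}\label{lem:share}
Let $\lambda>\tilde\rho$, $\Lambda>\hat\rho$ and $k\ge1$. There is $C$ with the following property. For all $y_1,\dots,y_k\in\R^n$ and all $t_1,\dots,t_k\in\mathbb N$ with sum $t$, some $B\in\M^t$ satisfies
\begin{equation}
\|By_i\|\le C\Lambda^{t}(\lambda/\Lambda)^{t_i}\|y_i\|,\qquad i=1,\dots,k.
\end{equation}
\end{lemma}
\begin{proof}
Enlarge the constant $c$ of Lemma \ref{lem:uniform} so that every product of length $s$ has norm at most $c\Lambda^s$. Choose $B_i\in\M^{t_i}$ successively, by applying that lemma to the vector $B_{i-1}\cdots B_1y_i$, and put $B=B_k\cdots B_1$. Along the trajectory of $y_i$, the factor $B_i$ multiplies the norm by at most $c\lambda^{t_i}$, and each other factor $B_j$ multiplies it by at most $c\Lambda^{t_j}$. So $C=c^k$ works.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\M$ consist of $m\ge2$ matrices, with $\check\rho>0$. Then $\tilde\rho>0$ and
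\begin{equation}\label{eq:main}
\ln\frac{\check\rho}{\tilde\rho}\;\ln\frac{\hat\rho}{\tilde\rho}\;\le\;\ln m\;\ln\frac{\hat\rho}{\check\rho}.
\end{equation}
Equivalently, \eqref{eq:explicit} holds. In particular $\tilde\rho>\check\rho/m$.
\end{theorem}
\begin{proof}
Fix $\lambda>\tilde\rho$ and $\Lambda>\max\{\lambda,\hat\rho\}$, and put $h=\ln m$ and $L=\ln(\Lambda/\lambda)$. Given $T$, take $A$ from Lemma \ref{lem:volume}. Let $v_1,\dots,v_n$ be an orthonormal basis with $\|Av_i\|=s_i(A)$, and set
\[
t_i=\left\lceil L^{-1}\ln\max\{1,s_i(A)/\lambda^T\}\right\rceil .
\]
By \eqref{eq:volume}, $\sum_it_i\le Th/L+O(1)$ as $T\to\infty$. Increase $t_1$ if necessary, so that $t=\sum_it_i$ satisfies $t=Th/L+O(1)$. For every $i$ we have $(\lambda/\Lambda)^{t_i}s_i(A)\le\lambda^T$.

Lemma \ref{lem:share} with $y_i=Av_i$ now gives $B\in\M^t$ with $\|BAv_i\|\le C\Lambda^t\lambda^T$ for all $i$. Since the $v_i$ form an orthonormal basis,
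\[
\check\rho^{\,T+t}\le\|BA\|\le C\sqrt n\,\Lambda^t\lambda^T .
\]
Hence $(T+t)\ln(\check\rho/\lambda)\le tL+O(1)$. Letting $T\to\infty$, we obtain
\begin{equation}\label{eq:harmonic}
\ln\frac{\check\rho}{\lambda}\le\frac{hL}{h+L}.
\end{equation}
The right side is less than $h$, so $\lambda>\check\rho/m$ for every $\lambda>\tilde\rho$. Thus $\tilde\rho>0$.

Put $g=\ln(\check\rho/\tilde\rho)\ge0$, and let $\lambda\to\tilde\rho$ and $\Lambda\to\hat\rho$. Then $L\to g+\Delta$, and \eqref{eq:harmonic} becomes $g(g+\Delta)\le h\Delta$, which is \eqref{eq:main}. For $g\ge0$ this is equivalent to
\[
g\le\tfrac12\bigl(\sqrt{\Delta^2+4h\Delta}-\Delta\bigr)=\gamma h. \qedhere
\]
\end{proof}

For Example \ref{ex} we have $\Delta=\ln m$, so $\gamma=(\sqrt5-1)/2$ and $\tilde\rho>0.651$.

\begin{remark}
The exponent $\gamma$ increases with $\Delta$. So \eqref{eq:explicit} remains true if $\check\rho$ is replaced by any positive lower bound and $\hat\rho$ by any upper bound, such as $\max_i\|M_i\|$.
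\end{remark}

\section{Low rank and growth of areas}

A product of low rank leaves only a few directions to be stabilized. This gives a bound that does not depend on $m$.

\begin{theorem}\label{thm:rank}
If some product of matrices of $\M$ has rank at most $r$, where $r\ge1$, then
\begin{equation}\label{eq:rank}
\check\rho^{\,r}\le\tilde\rho\,\hat\rho^{\,r-1}.
\end{equation}
\end{theorem}
\begin{proof}
Let $A\in\M^s$ be such a product. Let $y_1,\dots,y_r$ be an orthonormal basis of its image, completed by zero vectors if necessary. For $\lambda>\tilde\rho$ and $\Lambda>\hat\rho$, Lemma \ref{lem:share} with all $t_i=T$ gives $B\in\M^{rT}$ such that
\[
\check\rho^{\,rT+s}\le\|BA\|\le C\lambda^T\Lambda^{(r-1)T}.
\]
Take $T$th roots and let $T\to\infty$. Then let $\lambda\to\tilde\rho$ and $\Lambda\to\hat\rho$.
\end{proof}

One can always take $r=n$. The case $r=1$ recovers \cite[Proposition 3.1]{DZ}.

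The second stage of the proof of Theorem \ref{thm:main} can also be controlled by the growth of areas. The exterior square of a matrix satisfies $\|{\wedge^2}A\|=s_n(A)s_{n-1}(A)$. Let $\omega$ be the joint spectral radius of $\{\wedge^2M_1,\dots,\wedge^2M_m\}$. For $n=2$ this is $\max_i|\det M_i|$.

\begin{theorem}\label{thm:area}
If $\tilde\rho<\check\rho$, then $\omega\ge\check\rho^{\,2}$ and
\begin{equation}\label{eq:area}
\frac1{\ln(\check\rho/\tilde\rho)}\ge\frac1{\ln m}+\frac1{\ln(\omega/\tilde\rho^{\,2})}.
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, $\tilde\rho>0$. Fix $\lambda\in(\tilde\rho,\check\rho)$ and $\Omega>\max\{1,\omega/\lambda^2\}$, and let $\N=\lambda^{-1}\M$. Since $\tilde\rho(\N)<1$, Lemma \ref{lem:uniform} gives $p\ge1$ such that every unit vector $u$ has some $B\in\N^p$ with $\|Bu\|\le1/2$.

Any matrix can be written as $A=\|A\|uv^\top+E$, with unit vectors $u,v$ and $\|E\|=s_{n-1}(A)\le\|{\wedge^2}A\|^{1/2}$. Choosing $B$ for this $u$ gives
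\[
\|BA\|\le\tfrac12\|A\|+C\|{\wedge^2}A\|^{1/2}.
\]
Start from any $A_0$ and repeat this step, obtaining $A_{j+1}=B_jA_j$. We have $\|{\wedge^2}A_j\|\le C\Omega^{jp}\|{\wedge^2}A_0\|$, so summing a geometric series yields
\begin{equation}\label{eq:iterate}
\|A_j\|\le\|A_0\|+C\,\Omega^{jp/2}\|{\wedge^2}A_0\|^{1/2},
\end{equation}
with $C$ independent of $j$ and $A_0$.

With $A_0=I$, this shows $(\check\rho/\lambda)^2\le\Omega$ for every admissible $\Omega$. As $\check\rho/\lambda>1$, it follows that $\omega\ge\check\rho^{\,2}$.

Next take $A_0=\lambda^{-T}A$ with $A$ from Lemma \ref{lem:volume}. Both $\|A_0\|$ and $\|{\wedge^2}A_0\|$ are at most $Cm^T$. For $j=\lfloor T\ln m/(p\ln\Omega)\rfloor$, \eqref{eq:iterate} gives $(\check\rho/\lambda)^{T+jp}\le\|A_j\|\le Cm^T$. Letting $T\to\infty$,
\[
\Bigl(1+\frac{\ln m}{\ln\Omega}\Bigr)\ln\frac{\check\rho}{\lambda}\le\ln m .
\]
Finally let $\Omega\to\omega/\lambda^2$ and $\lambda\to\tilde\rho$.
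\end{proof}

\begin{corollary}
If $\omega<\check\rho^{\,2}$, then $\tilde\rho=\check\rho$. If $\omega=\check\rho^{\,2}$, then $\tilde\rho\ge\check\rho/\sqrt m$.
\end{corollary}

In Example \ref{ex}, $\|{\wedge^2}M_1\|=1$ and $\wedge^2M_2$ is orthogonal. Hence $\omega=1$ and $\tilde\rho\ge1/\sqrt2$. This is the value that the determinant bound of \cite{DJM} gives for the upper left $2\times2$ blocks, obtained here directly from the singular system.

\section{Systems with prescribed radii}

We now show that \eqref{eq:main} and \eqref{eq:rank} are jointly optimal. We first construct a system whose number of matrices exceeds the minimum allowed by \eqref{eq:main} by a bounded factor. A change of time scale then removes this factor.

\subsection{A triangular system}

\begin{system}\label{sys:tri}
Given $H,L>0$, put $k=\lceil H/L\rceil$, $K=\e^L$ and $q=\e^{H/k}$, so that $1<q\le K$ and $(k-1)L\le H$. Let $b_1=\dots=b_k=K$ and $b_{k+1}=q$. Choose a set $D_j$ of $\lceil b_j\rceil$ real numbers such that every point of $[-b_j,b_j]$ is within distance $1$ of $D_j$. For $1\le j\le k+1$, a matrix of type $j$ acts on $\R^{k+1}$ by
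\begin{equation}
(Nx)_i=\begin{cases}b_jx_i-d_ix_j,&i<j,\\ x_j,&i=j,\\ Kx_i,&i>j,\end{cases}
\end{equation}
where $d_1,\dots,d_{j-1}\in D_j$. Let $\N(H,L)$ be the set of all these matrices.
\end{system}

\begin{lemma}\label{lem:tri}
The set $\N(H,L)$ consists of at most $(k+1)2^k\e^H$ invertible matrices, and its radii are
\[
\tilde\rho=1,\qquad \check\rho=\exp\frac{HL}{H+L},\qquad \hat\rho=\e^L .
\]
\end{lemma}
\begin{proof}
There are $\lceil b_j\rceil^{j-1}\le2^k\e^H$ matrices of type $j$. All are upper triangular with diagonal entries in $[1,K]$, and the entry $K$ occurs. An entry of a product of length $t$ is a sum of $O(t^k)$ terms, each with at most $k$ off-diagonal factors, so it is $O(t^kK^t)$. Hence $\hat\rho=K$. No product contracts the first basis vector, so $\tilde\rho\ge1$.

Let $x\ne0$ have last nonzero coordinate $x_j$. The index $j$ is constant along every trajectory. For $i<j$, a matrix of type $i$ fixes $x_i$ and multiplies $x_{i+1},\dots,x_j$ by $K$. By applying sufficiently many matrices of types $j-1,j-2,\dots,1$, in this order, we reach a state with $|x_i|\le|x_j|$ for all $i$. From then on use type $j$, choosing each $d_i$ so that $|b_jx_i/x_j-d_i|\le1$. This preserves both $x_j$ and the inequalities $|x_i|\le|x_j|$. The trajectory is bounded, so $\tilde\rho=1$.

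Now let $A$ be a product with $t_j$ factors of type $j$, and put $s=t_1+\dots+t_k$ and $u=t_{k+1}$. Its diagonal entries are
\begin{equation}\label{eq:diag}
K^{s-t_1}q^u,\ \dots,\ K^{s-t_k}q^u,\ K^s .
\end{equation}
The last entry gives $\ln\|A\|\ge sL$. The geometric mean of the others gives $\ln\|A\|\ge((k-1)sL+uH)/k$. Combine these with weights $1-\theta$ and $\theta$, where $\theta=kL/(H+L)\in(0,1]$. The result is
\[
\ln\|A\|\ge(s+u)\frac{HL}{H+L},
\]
which is the required lower bound for $\check\rho$.

For the upper bound take $t_1=\dots=t_k=T$ and $u=\lfloor kTL/H\rfloor$. Then $q^u\le K^T$, so by \eqref{eq:diag} the spectral radius of $A$ is $K^{kT}$. Its length is $kT(1+L/H)+O(1)$. Letting $T\to\infty$ gives $\ln\check\rho\le HL/(H+L)$.
\end{proof}

\subsection{Reducing the number of matrices}

Simulating many matrices by a few larger ones is a familiar device; see \cite{BT,JB}. Here we need a version that preserves all three radii and uses words of logarithmic length.

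\begin{lemma}\label{lem:root}
Let $m,p\ge2$, and let $\N$ be a nonempty set of at most $m^{p-1}$ invertible $d\times d$ matrices. There is a set $\M$ of $m$ matrices, having a product of rank $d$, whose three radii are the $p$th roots of those of $\N$.
\end{lemma}
\begin{proof}
Call a word over $\{1,\dots,m\}$ a code word if it has length $p$ and does not begin with $1$. There are at least $m^{p-1}$ code words, so there is a surjection $w\mapsto N_w$ from them onto $\N$. Let $Q$ be the set of their proper prefixes, including the empty word $\emptyset$, and let $(e_u)_{u\in Q}$ be the standard basis of $\R^Q$. Put $\Lambda=\hat\rho(\N)^{1/p}>0$. Define $m$ distinct matrices on $\R^Q\otimes\R^d$ by
\[
M_a(e_u\otimes x)=\begin{cases}
\Lambda\, e_\emptyset\otimes x,&u=\emptyset\text{ and }a=1,\\
e_\emptyset\otimes N_{ua}x,&ua\text{ is a code word},\\
e_{ua}\otimes x,&\text{otherwise}.
\end{cases}
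\]
For each $A\in\M^t$ and $u\in Q$ there are $u'\in Q$, $i,j\in\mathbb N$ and $N\in\N^j$ such that
\begin{equation}\label{eq:code}
A(e_u\otimes x)=\Lambda^i\,e_{u'}\otimes Nx\quad\text{for all }x,\qquad |i+pj-t|<p .
\end{equation}
This gives $\hat\rho(\M)\le\Lambda$, and equality holds because $\Lambda$ is an eigenvalue of $M_1$. Since $\Lambda^p\ge\check\rho(\N)$ and $\|N\|\ge\check\rho(\N)^j$, it also gives $\check\rho(\M)^p\ge\check\rho(\N)$.

The image of $M_1^{p-1}$ is $e_\emptyset\otimes\R^d$, so this product has rank $d$. After applying it, we can simulate any switching law of $\N$ by code words. Hence $\check\rho(\M)^p\le\check\rho(\N)$ and $\tilde\rho(\M)^p\le\tilde\rho(\N)$.

Suppose finally that $\tilde\rho(\M)<\lambda<\tilde\rho(\N)^{1/p}$, so that $\lambda<\Lambda$. For $x\ne0$, take a trajectory from $e_\emptyset\otimes x$ of size $O(\lambda^t)$. It completes infinitely many code words, since otherwise a nonzero state would eventually be multiplied by $\Lambda$ at every step. Let $w_1,w_2,\dots$ be these words. At the end of $w_j$ we have $\Lambda^i\|N_{w_j}\cdots N_{w_1}x\|\le C\lambda^{i+pj}$ for some $i\ge0$. Thus $\|N_{w_j}\cdots N_{w_1}x\|\le C\lambda^{pj}$. This gives $\tilde\rho(\N)\le\lambda^p$, a contradiction.
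\end{proof}

\begin{theorem}\label{thm:converse}
Let $m\ge2$, and let $0<\rho_1<\rho_2<\rho_3$ satisfy
\begin{equation}\label{eq:H}
H:=\frac{\ln(\rho_2/\rho_1)\,\ln(\rho_3/\rho_1)}{\ln(\rho_3/\rho_2)}<\ln m .
\end{equation}
Then in some dimension there is a set of $m$ matrices with $(\tilde\rho,\check\rho,\hat\rho)=(\rho_1,\rho_2,\rho_3)$. It can be chosen to have a product of rank $r$, where $r$ is the least positive integer with $\rho_2^r\le\rho_1\rho_3^{r-1}$.
\end{theorem}
\begin{proof}
Put $g=\ln(\rho_2/\rho_1)$ and $L=\ln(\rho_3/\rho_1)$. Then $H=gL/(L-g)$, that is, $g=HL/(H+L)$. The condition $\rho_2^r\le\rho_1\rho_3^{r-1}$ is equivalent to $H/L\le r-1$, so $r=k+1$ with $k=\lceil H/L\rceil$.

By Lemma \ref{lem:tri}, the set $\N(pH,pL)$ acts on $\R^{k+1}$, has radii $(1,\e^{pg},\e^{pL})$, and has at most $(k+1)2^k\e^{pH}$ elements. By \eqref{eq:H}, this number is at most $m^{p-1}$ for large $p$. Apply Lemma \ref{lem:root} and multiply the resulting matrices by $\rho_1$.
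\end{proof}

Theorem \ref{thm:rank} shows that no smaller rank is possible. Combining Theorems \ref{thm:main} and \ref{thm:converse}, we also obtain the following.

\begin{corollary}
Let $0<\rho_1<\rho_2<\rho_3$, and define $H$ as in \eqref{eq:H}. Over all dimensions, the least number of matrices in a set with these radii is $\lceil\e^H\rceil$ if $\e^H$ is not an integer. Otherwise it is $\e^H$ or $\e^H+1$.
\end{corollary}

\section{Two dimensions: The optimal constant}

For $m\ge3$, System \ref{sys:tri} with $H=\ln(m-1)$ and $L\to\infty$ consists of $m$ matrices of size $2\times2$ with $\check\rho/\tilde\rho\to m-1$. One of these matrices is used only to fix the first axis and to steer other vectors into a cone. To approach the ratio $m$ in the plane, all $m$ matrices must take part in the stabilization of a typical vector. We replace the digit expansions of System \ref{sys:tri} by sums of Cantor sets.

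\subsection{Sums of Cantor sets}

The following auxiliary lemma combines three standard ideas: the energy method for projections \cite{K}, covering by random translates \cite{R}, and the recurrent set criterion of Moreira and Yoccoz \cite{MY} (see also \cite{T}).

\begin{lemma}\label{lem:cantor}
Let $\epsilon,\beta\in(0,1)$ and $J=\lfloor\epsilon^{-2}\rfloor+1$. Let $D\subset\R$ have $P\ge2$ elements, with
\begin{equation}\label{eq:sep}
|d-d'|>\frac{\beta}{1-\beta}\operatorname{diam}D\qquad\text{for distinct }d,d'\in D,
\end{equation}
and put $\mathcal C=\{\sum_{j\ge0}d_j\beta^j\mid d_j\in D\}$. Let $k$ be an integer with $P^k\ge\beta^{-1-2\epsilon}$. Then there are a nonempty open set $U\subset(0,\infty)^{k+J}$ and an interval $I_0$ of positive length such that
\[
I_0\subset\xi_1\mathcal C+\dots+\xi_{k+J}\mathcal C\qquad\text{for all }\xi\in U.
\]
\end{lemma}
\begin{proof}
For a large integer $l$, put
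\[
D_l=\Bigl\{\sum_{j=0}^{l-1}d_j\beta^j \Bigm| d_j\in D\Bigr\},\qquad \tau=\beta^l,\qquad \delta=\tau^\epsilon,\qquad \eta=\tau\delta/12 .
\]
Constants below do not depend on $l$. Let $X,X'$ be independent and uniform on $(D_l)^k$, and let $Z=X-X'$. The first position at which a digit of $X$ differs from that of $X'$ equals $j$ with probability at most $P^{-kj}\le\beta^{(1+2\epsilon)j}$. In that case $\|Z\|\ge\beta^j/C$ by \eqref{eq:sep}. Therefore
\begin{equation}\label{eq:energy}
\mathbb P(Z=0)\le\tau^{1+2\epsilon},\qquad \mathbb E\bigl[\|Z\|^{-1-\epsilon};\,Z\ne0\bigr]\le C .
\end{equation}

For $\xi\in\R^k$, let $\mu_\xi$ be the law of $\langle\xi,X\rangle$. Let $\chi_a$ be the uniform probability density on $[-a,a]$, and put $\psi=\chi_\eta-\chi_\delta$ and $\Psi=\psi*\psi$. Then
\[
\|\mu_\xi*\psi\|_{L^2}^2=\mathbb E\,\Psi(\langle\xi,Z\rangle).
\]
The function $\Psi$ is supported in $[-2\delta,2\delta]$, with $\int\Psi=0$, $\int|\Psi|\le4$ and $\Psi(0)\le1/\eta$.

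Let $\xi$ be a standard Gaussian vector. For $z\ne0$, the density $f_z$ of $\langle\xi,z\rangle$ satisfies
\[
|f_z(t)-f_z(0)|\le\|z\|^{-1}\min\{1,|t|/\|z\|\}\le|t|^\epsilon\|z\|^{-1-\epsilon}.
\]
Hence $|\mathbb E_\xi\Psi(\langle\xi,z\rangle)|\le8\delta^\epsilon\|z\|^{-1-\epsilon}$, and \eqref{eq:energy} gives
\[
\mathbb E_\xi\|\mu_\xi*\psi\|_{L^2}^2\le C\delta^\epsilon+\tau^{1+2\epsilon}/\eta\le C\tau^{\epsilon^2}.
\]
The cube $[1,2]^k$ has positive Gaussian measure, so we can fix $\xi\in[1,2]^k$ with $\|\mu_\xi*\psi\|_{L^2}^2\le C\tau^{\epsilon^2}$.

Let $S$ be the support of $\mu_\xi$, and let $F$ be the set of points at distance greater than $\eta$ from $S$. Cover $S$ by at most $C/\delta$ disjoint intervals $I$ of length $\delta$. On $F\cap I$ we have $|\mu_\xi*\psi|\ge\mu_\xi(I)/(2\delta)$. Also $\sum_I\mu_\xi(I)^2\ge\delta/C$ by the Cauchy--Schwarz inequality. So for one of these intervals the Lebesgue measure of $F\cap I$ is at most $C\tau^{\epsilon^2}\delta$.

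Let $I'$ be the closed right half of that interval, and choose $\zeta_1,\dots,\zeta_J$ independently and uniformly in $(0,\delta/2)$. For $y\in I'$, the probability that all the points $y-\zeta_i$ lie in $F$ is at most $C\tau^{\epsilon^2J}$. The interval $I'$ has an $\eta$-dense subset with at most $C/\tau$ points, and $\epsilon^2J>1$. Thus for large $l$ we can fix the $\zeta_i$ so that every point of $I'$ is within $2\eta$ of $S+\{\zeta_1,\dots,\zeta_J\}$.

Take $d<d'$ in $D_l$, and extend $\xi$ by $\xi_{k+i}=\zeta_i/(d'-d)$. The set $E(\xi)=\sum_{i=1}^{k+J}\xi_iD_l$ contains a translate of $S+\{\zeta_1,\dots,\zeta_J\}$. So, with $G=[-\delta/4,\delta/4]$, there is $y_0$ such that every point of $y_0+G$ is within $2\eta$ of $E(\xi)$. The same holds with $3\eta=\tau\delta/4$ as $\xi$ varies in a small neighbourhood $U$. In other words,
\[
G\subset E(\xi)-y_0+\tau G\qquad\text{for }\xi\in U.
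\]
Iterating this inclusion gives $y_0/(1-\tau)+G\subset\sum_{j\ge0}\tau^jE(\xi)=\sum_i\xi_i\mathcal C$.
\end{proof}

\subsection{A planar system}

\begin{system}\label{sys:plane}
Let $m\ge2$ and $0<\theta<1$, and let $y>\e$ with $\ln y$ irrational. Put $K=y^{m-1}$, $\kappa=\e/y$, $r_1=-K$ and $r_2=\dots=r_m=\kappa$. Let $\M$ consist of
\begin{equation}
M_i=\Bigl(\frac K{|r_i|}\Bigr)^{\theta}\begin{pmatrix}1&1-i\\0&r_i\end{pmatrix},\qquad i=1,\dots,m .
\end{equation}
\end{system}

Let $\phi_i(u)=r_iu+i-1$. For a word $w=w_1\cdots w_t$, write $\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_t}$ in the form $\phi_w(u)=r_wu+c_w$. Then $r_{ww'}=r_wr_{w'}$, $c_{ww'}=c_w+r_wc_{w'}$, and
\begin{equation}\label{eq:Aw}
A_w:=M_{w_t}\cdots M_{w_1}=K^{\theta t}|r_w|^{-\theta}\begin{pmatrix}1&-c_w\\0&r_w\end{pmatrix}.
\end{equation}
In particular, $A_w$ sends $(u,1)^\top$ to a multiple of $(\phi_w^{-1}(u),1)^\top$.

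\begin{lemma}\label{lem:dense}
The numbers $r_w$ are dense in $\R$. For every nonempty open interval $I$, the intervals $\phi_w(I)$ cover $\R$.
\end{lemma}
\begin{proof}
The ratio $\ln\kappa/\ln K$ is negative and irrational. So every real number is a limit of numbers $\kappa^a(-K)^b$ with $a,b\to\infty$, and also a limit of their reciprocals. This proves the first claim. If $z=1/(1-\kappa)$ is the fixed point of $\phi_2$, then
\[
\phi_1^{-b}\circ\phi_2^{-a}(u)=(-K)^{-b}z+(-K)^{-b}\kappa^{-a}(u-z).
\]
For $u\ne z$ these points are dense, so one of them lies in $I$. For $u=z$, first apply $\phi_1^{-1}$.
\end{proof}

\begin{lemma}\label{lem:words}
Let $0<\epsilon<1$. There is a set $W$ of $P\ge2$ words of a common length $\ell$, independent of $y$, such that the following hold for all large $y$.
\begin{enumerate}
\item All $w\in W$ have the same ratio $r_w=\beta\in(0,1)$, and $\beta\to0$ as $y\to\infty$.
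\item The set $D=\{c_w\mid w\in W\}$ has $P$ elements and satisfies \eqref{eq:sep}.
\item $\ln P\ge(1-\epsilon)\bigl(\ell+\log_K(1/\beta)\bigr)\ln m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the letter $1$ weight $m-1$ and every other letter weight $-1$. Let $S_j$ be the total weight of the first $j$ letters of a word. A uniformly random letter has weight of mean $0$ and variance $m-1$. Take $N$ large and $B=\lceil N^{2/3}\rceil\ge m$. By Kolmogorov's maximal inequality, at least half of the words of length $N$ have $|S_j|\le B$ for all $j\le N$. Among these, choose a set $W_0$ of $P\ge m^N/(2N+2)$ words with the same number of ones.

Form $W$ by appending to each word $4B$ letters $2$, followed by one letter $1$ if the number of ones is odd. Then $\ell\le N+5B$, and the common ratio is $\beta=\e^ay^{-p}$ with fixed integers $a\ge0$ and $2B<p\le5B$. This proves the first claim. Also $\ell+\log_K(1/\beta)\le N+10B$, so the third claim holds once $N$ is large. Fix such an $N$.

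For $w\in W_0$, let $a_j$ count the letters other than $1$ before position $j$. Then
\[
c_w=\sum_{j=1}^N(-1)^{j-1-a_j}(w_j-1)\,\e^{a_j}y^{S_{j-1}},\qquad S_{j-1}=(m-1)(j-1-a_j)-a_j .
\]
Regard this as a formal polynomial in $\e,y,y^{-1}$ with integer coefficients. Each power of $\e$ occurs in at most one nonzero term, and that term determines $j$ and $w_j$. So the polynomial determines $w$.

Since $\e$ is transcendental, for distinct $w,w'\in W_0$ the difference $c_w-c_{w'}$ is a nonzero real Laurent polynomial in $y$, with exponents in $[-B,B]$. For large $y$, its modulus therefore lies between $y^{-B}/C$ and $Cy^B$. The common suffix does not change these differences. As $p>2B$, \eqref{eq:sep} holds for large $y$.
\end{proof}

\begin{theorem}\label{thm:plane}
For all $m\ge2$ and $n\ge2$, the supremum of $\check\rho/\tilde\rho$ over sets of $m$ invertible real $n\times n$ matrices equals $m$. It is not attained.
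\end{theorem}
\begin{proof}
Theorem \ref{thm:main} gives $\check\rho/\tilde\rho<m$. It suffices to find planar systems with $\tilde\rho\le1$ and $\check\rho$ as close to $m$ as we like, since adding an identity block then covers $n>2$.

Fix $0<\epsilon<1/4$ and put $H=(1-4\epsilon)\ln m$. Take $W$ from Lemma \ref{lem:words} and $J$ from Lemma \ref{lem:cantor}, and set
\[
k=\left\lceil(1+2\epsilon)\frac{\ln(1/\beta)}{\ln P}\right\rceil,\qquad \nu=k+J .
\]
For large $y$ we have $\nu\le(1+3\epsilon)\ln(1/\beta)/\ln P$. Since $(1-4\epsilon)(1+3\epsilon)<1-\epsilon$, the third claim of Lemma \ref{lem:words} gives
\begin{equation}\label{eq:budget}
H\nu\bigl(\ell+\log_K(1/\beta)\bigr)<\ln(1/\beta).
\end{equation}

Consider System \ref{sys:plane} with $\theta=H/(H+\ln K)$. In \eqref{eq:Aw}, one diagonal entry has modulus at least $K^{\theta t}$. Hence $\check\rho\ge K^\theta$, and $K^\theta\to m^{1-4\epsilon}$ as $y\to\infty$. It remains to prove $\tilde\rho\le1$ for each large admissible $y$, which we now fix.

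Apply Lemma \ref{lem:cantor} to obtain $\mathcal C$, $U$ and $I_0$. By Lemma \ref{lem:dense}, there are words $v_1,\dots,v_\nu$ such that the vector with coordinates $\xi_i^*=r_{v_1}\cdots r_{v_i}$ lies in $U$. By Dirichlet's approximation theorem, there is a sequence of integers $j\to\infty$, with even integers $b=b(j)\ge0$, such that $K^b\beta^j\to1$. For these $j$, consider the words
\begin{equation}\label{eq:long}
w=v_1p_1\,1^b\,v_2p_2\,1^b\cdots1^b\,v_\nu p_\nu,
\end{equation}
where each $p_i$ is any concatenation of $j$ words of $W$, and $1^b$ consists of $b$ ones. Their common length satisfies
\begin{equation}\label{eq:length}
t_j\le j\nu\bigl(\ell+\log_K(1/\beta)\bigr)+O(1).
\end{equation}
Put $\xi^{(j)}_i=\xi_i^*(K^b\beta^j)^{i-1}$. Since $c_{1^b}=0$,
\[
r_w=\xi^{(j)}_\nu\beta^j,\qquad c_w=z_j+\sum_{i=1}^\nu\xi^{(j)}_ic_{p_i},\qquad\text{where } z_j=\sum_{i=1}^\nu\xi^{(j)}_i\frac{c_{v_i}}{r_{v_i}} .
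\]
We have $\xi^{(j)}\to\xi^*\in U$, and $z_j$ converges. So there is a fixed nonempty bounded open interval $I$ such that, for all large $j$ in the sequence,
\[
I\subset z_j+I_0\subset z_j+\sum_{i=1}^\nu\xi_i^{(j)}\mathcal C .
\]

The numbers $c_{p_i}$ are exactly the $j$-digit truncations of points of $\mathcal C$. Hence every $u\in I$ has a word \eqref{eq:long} with $|u-c_w|\le C\beta^j$. For this word $|\phi_w^{-1}(u)|\le R$, where $R$ does not depend on $u$ or $j$. By Lemma \ref{lem:dense} and compactness, there is a finite set $V$ of words such that the intervals $\phi_v(I)$, $v\in V$, cover $[-R,R]$. Thus $u'=\phi_{wv}^{-1}(u)\in I$ for some $v\in V$.

Let $t=t_j+O(1)$ be the length of $wv$. Since $\theta\ln K=(1-\theta)H$, \eqref{eq:Aw} gives
\[
A_{wv}\begin{pmatrix}u\\1\end{pmatrix}=\pm\bigl(\e^{Ht}|r_{wv}|\bigr)^{1-\theta}\begin{pmatrix}u'\\1\end{pmatrix}.
\]
Here $|r_{wv}|\le C\beta^j$. By \eqref{eq:budget} and \eqref{eq:length}, the scalar factor tends to $0$ as $j\to\infty$, uniformly in $u$. Fix $j$ for which its modulus is at most $1$.

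Repeating this step, which uses only finitely many words, gives a bounded trajectory from $(u,1)^\top$ for every $u\in I$. By Lemma \ref{lem:dense}, any vector with nonzero second coordinate can be sent to a multiple of such a vector. The remaining vectors are fixed by $M_1$. Every initial state therefore has a bounded trajectory, and $\tilde\rho\le1$.
\end{proof}

\section{Conclusion}

For $m\ge2$ matrices with $\check\rho>0$, the ratio $\check\rho/\tilde\rho$ is at most $m^\gamma$, with an explicit exponent $\gamma<1$ depending on $m$ and $\hat\rho/\check\rho$. When the dimension is unrestricted, this exponent is optimal, and so is the bound in terms of the least rank of a product. The ratio can approach $m$ in every dimension $n\ge2$, but for fixed $m$ this forces $\hat\rho/\check\rho\to\infty$.

Two questions are left open. First, we have not determined which triples of distinct radii giving equality in \eqref{eq:main} actually occur. Second, the dimension used in Theorem \ref{thm:converse} grows as equality is approached, and we do not know the exact set of possible triples when both $m$ and $n$ are fixed.

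\begin{thebibliography}{99}

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis. When is a pair of matrices mortal? \emph{Inform. Process. Lett.}, 63:283--286, 1997.

\bibitem{BM} J. Bochi and I. D. Morris. Continuity properties of the lower spectral radius. \emph{Proc. London Math. Soc.}, 110:477--509, 2015.

\bibitem{DJM} C. P. Dettmann, R. M. Jungers and P. Mason. Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems. \emph{Systems Control Lett.}, 142:104737, 2020.

\bibitem{DZ} C. P. Dettmann and C. Zhang. Stabilizability and lower spectral radius for linear switched systems with singular matrices. arXiv:2509.17799, 2025.

\bibitem{J} R. M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{JB} R. M. Jungers and V. D. Blondel. On the finiteness property for rational matrices. \emph{Linear Algebra Appl.}, 428:2283--2295, 2008.

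\bibitem{JM} R. M. Jungers and P. Mason. On feedback stabilization of linear switched systems via switching signal control. \emph{SIAM J. Control Optim.}, 55:1179--1198, 2017.

\bibitem{K} R. Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15:153--155, 1968.

\bibitem{MY} C. G. Moreira and J.-C. Yoccoz. Stable intersections of regular Cantor sets with large Hausdorff dimensions. \emph{Ann. of Math.}, 154:45--96, 2001.

\bibitem{R} C. A. Rogers. A note on coverings. \emph{Mathematika}, 4:1--6, 1957.

\bibitem{S} D. P. Stanford. Stability for a multi-rate sampled-data system. \emph{SIAM J. Control Optim.}, 17:390--399, 1979.

\bibitem{SU} D. P. Stanford and J. M. Urbano. Some convergence properties of matrix sets. \emph{SIAM J. Matrix Anal. Appl.}, 15:1132--1140, 1994.

\bibitem{SG} Z. Sun and S. S. Ge. \emph{Stability Theory of Switched Dynamical Systems}. Springer, 2011.

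\bibitem{T} Y. Takahashi. Sums of two homogeneous Cantor sets. arXiv:1710.10066, 2017.

\end{thebibliography}
\end{document}
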